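\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Ch}{\mathsf{T}}

\title{How much undersmoothing does the highly adaptive lasso need?\\
A sharp threshold for inverse probability weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by a highly adaptive lasso estimate of the propensity score can give
an efficient estimator of a treatment-specific mean, provided that the bound on
the $L_1$-norm of the coefficients is raised far enough. We study how far it must
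be raised. We work in fixed dimension, with bounded outcomes, a covariate density
bounded above and away from zero on a cube, and a logit propensity score and
outcome regression of finite sectional variation. For the usual zeroth-order fit
with knots at the observations, every such propensity score has a finite critical
bound. Above it the weighted estimator is efficient for all such outcomes, and
below it the estimator is inefficient for some. With two covariates, the critical
bound equals the variation norm plus twice the total size of the jumps at
interior corners. For the indicator that $k$ covariates exceed given thresholds,
which has variation norm one, it grows exponentially in $k$. An exponential cost
persists in the worst case for every linear sieve of dimension $O(n)$ chosen from
the covariates alone. Finally, cross-validating the bound over a slowly growing
range and then adding any positive constant yields an efficient estimator, with
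weights that make no use of the outcomes.
\end{abstract}

\section{Introduction}

An inverse probability weighted estimator needs a single nuisance parameter, the
propensity score, and one set of weights can serve for many outcomes. Such an
estimator attains the efficiency bound when the propensity score is very smooth
and is fitted by a suitably rich series \citep{hir}. \citet{ehv} proposed to
replace the series by the highly adaptive lasso \citep{bv,vdl17}, which asks only
for finite sectional variation. The fit is a logistic regression on indicator
functions with knots at the observations, under a bound $\lambda$ on the
$L_1$-norm of the coefficients, and it is undersmoothed by increasing $\lambda$.
Building on the argument of \citet{vbc}, they obtained efficiency when certain
empirical scores are small and the selected basis functions approximate the ratio
of the outcome regression to the propensity score. These are conditions on the
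fitted model. They leave open whether a suitable finite $\lambda$ exists, how
large it must be, and whether it can be found without the outcomes.

A second difficulty lies behind these questions. The rate $n^{-1/3}$, up to
logarithms, on which the theory rests was proved for the empirical risk minimizer
over a whole ball of functions of bounded variation \citep{bib,fgs}. That
minimizer uses of the order of $n^d$ basis functions in dimension $d$, whereas the
estimator in use has at most $2^dn$. For the latter, \citet{vdl23} and
\citet{mgvr} recovered the rate when the measures generated by the target have
bounded densities. With continuous covariates this excludes jumps, and so it
excludes treatment decisions that respond to thresholds.

The closest results on the choice of $\lambda$ give sufficient conditions. For
the minimizer over the whole ball, \citet{qlc} showed that plug-in estimators are
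efficient when $\lambda$ is at least the variation norm of the target plus that
of a gradient, which here would involve the outcome regression. \citet{gm}
observed that a fixed gap between $\lambda$ and the norm of a good approximation
makes the empirical scores small, an idea that we use. With several covariates,
they construct such approximations under bounded section densities, and for
rectangular corners they leave their existence as a condition to be checked.

We give a necessary and sufficient condition, apart from one boundary value of
$\lambda$. Throughout, $d$ is fixed, the outcome is bounded, the covariate
density is bounded above and away from zero on a cube, and the logit propensity
score and the outcome regression have finite sectional variation. We show that
\begin{enumerate}[label=(\roman*),leftmargin=1cm]
\item each propensity score has a finite critical bound $\lambda^\star$, above
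which weighting is efficient for every such outcome and below which it is not;
\item $\lambda^\star$ has a closed form when $d=2$, equals the variation norm for
smooth propensity scores, and is exponentially large in $k$ for a rule involving
$k$ thresholds;
\item no linear sieve of dimension $O(n)$ chosen from the covariates avoids an
exponential cost in the worst case; and
\item a cross-validated bound, chosen from a slowly growing range and increased
by any positive constant, gives efficiency.
\end{enumerate}
Thus, to first order, the amount of undersmoothing is set by the singularities of
the propensity score. Once these are paid for, an arbitrarily small further
increase serves every outcome regression of finite variation.

The upper bounds combine the sparse grids of \citet{smo} with repeated Monte
Carlo correction of a residual, a device used in function approximation by, for
example, \citet{kri}. The lower bounds use symmetrization and Chebyshev
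polynomials, as in the approximate inclusion--exclusion of \citet{ln}. Result
(iii) rests on a lower bound for a relative width in the sense of \citet{kon};
see \citet{dpsw} for recent work on widths under constraints.

\section{Preliminaries}

\subsection{Data, notation, and target parameter}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates
$W\in[0,1)^d$, treatment $A\in\{0,1\}$ and outcome $Y$. The empirical
distribution is $P_n$, and $Pf=\int f\,dP$. The norms of $L^2(P_0)$, $L^2(P_n)$
and $L^2(dw)$ are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_2$. Put
\[
G_0(W)=P_0(A=1\mid W),\qquad g_0=\logit G_0,\qquad Q_0(W)=\E(Y\mid A=1,W).
\]
The target is $\psi_0=P_0Q_0$, which is the mean outcome under treatment when the
usual identification conditions hold. Its canonical gradient in the nonparametric
model is $D^\star=A(Y-Q_0)/G_0+Q_0-\psi_0$ \citep{rrz}. We call an estimator
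$\hat\psi$ \emph{efficient} if $\hat\psi-\psi_0=P_nD^\star+o_p(n^{-1/2})$.

\subsection{The highly adaptive lasso estimator}

For $u\in[0,1)^d$ let $\phi_u(w)=1(w\ge u)$, with the inequality read
coordinatewise. Let $\D$ consist of the functions $g=\int\phi_u\,d\mu_g(u)$,
where $\mu_g$ is a finite signed measure on $[0,1)^d$. These are the
c\`adl\`ag functions of finite sectional variation, and the sectional variation
norm $\|g\|_v$ is the total variation $\|\mu_g\|_{\rm TV}$ \citep{ad,mgvr}. Since
$\phi_u\phi_{u'}=\phi_{u\vee u'}$, we have $\|gh\|_v\le\|g\|_v\|h\|_v$, and hence
$\|e^g\|_v\le e^{\|g\|_v}$. Also $\sup|g|\le\|g\|_v$.

For $s\subset\{1,\dots,d\}$, let $W_{s,i}$ be $W_i$ with its coordinates outside
$s$ set to zero. The \emph{observed-knot sieve} $\Sv_n$ is the linear span of the
functions $\phi_{W_{s,i}}$; the empty set supplies the intercept. On this space
$\|g\|_v$ is the $L_1$-norm of the coefficients. With
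$L(g)=\log(1+e^{g(W)})-Ag(W)$, let $g_{n,\lambda}$ be any minimizer of $P_nL(g)$
over
\[
\Sv_n(\lambda)=\{g\in\Sv_n:\|g\|_v\le\lambda\}.
\]
The estimator of \citet{ehv} is
\[
\hat\psi(\lambda)=n^{-1}\sum_{i=1}^n\frac{A_iY_i}{G_{n,\lambda}(W_i)},
\qquad G_{n,\lambda}=\expit g_{n,\lambda}.
\]
These definitions make sense for any finite-dimensional subspace $\Sv_n$ of $\D$.
Unless we say otherwise, $\Sv_n$ is the observed-knot sieve.

\section{Methodology}

The following two assumptions are in force in all of our results. Proofs are in
the Supplementary Material.

\begin{assumption}\label{a:var}
The outcome is bounded, and $g_0$ and $Q_0$ belong to $\D$.
\end{assumption}

\begin{assumption}\label{a:den}
The covariates have a Lebesgue density on $[0,1)^d$ that is bounded above and
away from zero.
\end{assumption}

Assumption~\ref{a:var} implies that $G_0$ is bounded away from zero and one. For
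$g\in\D$, define the approximation error and the \emph{critical bound} by
\[
\Ap_n(g,\lambda)=\min_{h\in\Sv_n(\lambda)}\|h-g\|^2,\qquad
\lambda^\star(g)=\inf\{\lambda\ge0:\Ap_n(g,\lambda)=o_p(n^{-1/2})\}.
\]
It is not obvious that $\lambda^\star$ is finite. The observation nearest to a
point $u$ is at distance of order $n^{-1/d}$, so the natural approximation to
$\phi_u$ has squared error of that order. Our first result shows that signed
combinations of bounded norm do much better.

\begin{lemma}\label{l:app}
There is an absolute constant $C_0>1$ such that, for every $g\in\D$ and every
integer $1\le t\le d$,
\[
\Ap_n(g,C_0^t\|g\|_v)=O_p\bigl(n^{-2/(3\lceil d/t\rceil)}\bigr).
\]
In particular, $\Ap_n(g,C_0^d\|g\|_v)=O_p(n^{-2/3})$ and
$\lambda^\star(g)\le C_0^d\|g\|_v$.
\end{lemma}

\begin{theorem}\label{t:thr}
Fix the distribution of $(W,A)$ and a bound $\lambda\ge0$.
\begin{enumerate}[label=(\roman*)]
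\item If $\lambda>\lambda^\star(g_0)$, then $\hat\psi(\lambda)$ is efficient for
every bounded outcome with $Q_0\in\D$.
\item If $\lambda<\lambda^\star(g_0)$, then there is a function $Q_0\in\D$ such
that $\hat\psi(\lambda)$ is not efficient for any bounded outcome with that
regression.
\end{enumerate}
\end{theorem}

Part (i) needs no condition on the selected basis functions. Its proof shows that
the empirical scores of all the basis functions, selected or not, are
$o_p(n^{-1/2})$. Part (ii) rests on an outcome for which the shrinkage bias and
the second-order bias have the same sign, so that they cannot cancel.

We next evaluate the critical bound. Let $k(u)$ be the number of nonzero
coordinates of $u$, that is, the order of the interaction $\phi_u$. For nonempty
$s$, restrict $\mu_g$ to the face on which exactly the coordinates in $s$ are
nonzero, and let $\mu^{\perp}_{g,s}$ be the part that is singular with respect to
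Lebesgue measure on that face. With $\Ch_t$ the Chebyshev polynomial of degree
$t$, put $K_0=K_1=1$ and, for $k\ge2$,
\begin{equation}\label{e:K}
K_k=\max_{1\le t\le k/2}\Ch_t\Bigl(\frac{2k}{2t-1}-1\Bigr)
\ \ge\ \max\Bigl\{2k-1,\ \frac13\Bigl(\frac32\Bigr)^k\Bigr\}.
\end{equation}
The inequality follows from the choices $t=1$ and $t=\lfloor(k+2)/4\rfloor$,
since $\Ch_t(3)\ge(3+2\sqrt2)^t/2$.

\begin{theorem}\label{t:val}
For every $g\in\D$,
\begin{equation}\label{e:val}
\|g\|_v+\sum_u(K_{k(u)}-1)\,|\mu_g(\{u\})|
\ \le\ \lambda^\star(g)\ \le\
\|g\|_v+\sum_{s\ne\emptyset}(C_0^{|s|}-1)\,\|\mu^\perp_{g,s}\|_{\rm TV}.
\end{equation}
If $d=2$, the lower bound is attained for every $g\in\D$:
\[
\lambda^\star(g)=\|g\|_v+2\sum_{u\in(0,1)^2}|\mu_g(\{u\})|.
\]
\end{theorem}

Three cases illustrate these theorems. In a trial with $G_0=1/2$ we have
$\lambda^\star=0$, and every fixed positive bound is efficient. When $g_0$ is
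smooth, every fixed bound above $\|g_0\|_v$ is efficient. When $g_0=\phi_u$, so
that treatment is more likely if each of $k=k(u)$ covariates exceeds a threshold,
we have
\[
\|g_0\|_v=1,\qquad K_k\le\lambda^\star(g_0)\le C_0^k.
\]
With two covariates and two thresholds, the critical bound is exactly $3$. It is
at least $99$ when $k=10$, and exceeds $8000$ when $k=20$. For
$1\le\lambda<\lambda^\star(g_0)$ the truth satisfies the variation constraint,
and yet the fit does not converge at the rate $o_p(n^{-1/4})$ that efficiency
arguments normally invoke.

One might hope to avoid this cost by moving the knots, or by using splines or
principal components. The next result rules this out, and also describes the
error when the bound is far below its critical value.

\begin{theorem}\label{t:any}
Let $d\ge2$ and fix the covariate distribution. Let $\Sv_n\subset\D$ be any
linear spaces that depend only on $W_1,\dots,W_n$ and have dimension at most a
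constant times $n$. Fix $M\ge1$ and take $g_0=Q_0=\phi_u$. For Lebesgue almost
every $u\in[1/4,3/4]^d$, the following hold for every data-dependent choice
$\lambda_n\le M$.
\begin{enumerate}[label=(\roman*)]
\item If $M<K_d$, then $\hat\psi(\lambda_n)$ is not efficient.
\item If $M<3^t$ for an integer $t\le d/4$, then $\hat\psi(\lambda_n)-\psi_0$ is
not $O_p(n^{-2t/d})$.
\end{enumerate}
Conversely, for the observed-knot sieve and any $g_0,Q_0\in\D$, a fixed bound
$\lambda>C_0^t\|g_0\|_v$ with integer $1\le t\le d$ gives
$\hat\psi(\lambda)-\psi_0=O_p(n^{-t/(3d)})$.
\end{theorem}

Suppose the bound is $M$ times the true variation norm, where
$C_0<M<3^{\lfloor d/4\rfloor}$. The exponent in the worst-case rate of
convergence then lies between two absolute constant multiples of $(\log M)/d$.
An undersmoothing factor that does not grow with $d$ therefore leaves a curse of
dimensionality in place. Since $\lambda_n$ may depend on the outcomes, this also
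applies to selectors based on the efficient influence function, as long as their
search is confined to $[0,M]$.

\section{Estimation}

\subsection{Cross-fitted weighting}

Split the sample, independently of the data, into a fixed number $V\ge2$ of folds
whose sizes differ by at most one. Let $P^1_{n,v}$ and $P^0_{n,v}$ be the
empirical distributions of fold $v$ and of its complement. Let $g_{n,\lambda,v}$
minimize $P^0_{n,v}L(g)$ over $\Sv_n(\lambda)$, so that all folds share the same
basis functions. The cross-fitted estimator is
\[
\hat\psi^{\rm cf}(\lambda)=V^{-1}\sum_{v=1}^V
P^1_{n,v}\frac{AY}{\expit g_{n,\lambda,v}}.
\]
Cross-fitting does not move the threshold: Theorems~\ref{t:thr} and~\ref{t:any}
hold with $\hat\psi^{\rm cf}$ in place of $\hat\psi$. Our proofs treat the two
estimators together.

\subsection{Choosing the bound in practice}

The critical bound is unknown, but it need not be estimated directly. Let
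$\bar\lambda_n\to\infty$ be deterministic, with $\bar\lambda_n=o(\log n)$. Let
$\lambda_{\rm cv}$ minimize $\sum_vP^1_{n,v}L(g_{n,\lambda,v})$ over any finite
subset of $[0,\bar\lambda_n]$ that contains $\bar\lambda_n$.

\begin{theorem}\label{t:cv}
Fix $\eta>0$ and set $\lambda_n=\lambda_{\rm cv}+\eta$. For every $\epsilon>0$,
\[
\|g_{n,\lambda_n}-g_0\|=O_p(n^{-1/3+\epsilon}),\qquad
\hat\psi(\lambda_n)-\psi_0=P_nD^\star+O_p(n^{-2/3+\epsilon}),
\]
and the same expansion holds for $\hat\psi^{\rm cf}(\lambda_n)$. Moreover,
\[
\lambda_{\rm cv}\ge\|g_0\|_v+\sum_u(K_{k(u)}-1)\,|\mu_{g_0}(\{u\})|-o_p(1).
\]
\end{theorem}

This rule uses neither the outcomes nor the form of the canonical gradient. The
last inequality shows that $\lambda_{\rm cv}$ is not in general a consistent
estimate of the variation norm. When the propensity score has corners,
cross-validation itself supplies the large inflation that they require. It can do
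so only if the grid extends well beyond the plausible values of $\|g_0\|_v$.

\subsection{Limitations}

All statements are asymptotic in $n$ with $d$ fixed, and we make no claim about
the sample sizes at which the threshold becomes visible. We do not settle the
case $\lambda=\lambda^\star$. For $k$ thresholds we show that
$\log\lambda^\star$ has order $k$, but we do not find the base of the
exponential, and our value of $C_0$ is very crude. Theorem~\ref{t:any} does not
cover sieves selected using the treatments.

\appendix
\section*{Supplementary Material}
\section{Approximation with observed knots: Proof of Lemma~\ref{l:app}}

Throughout the proofs, $c$ and $C$ are positive constants that do not depend on
$n$. By Assumption~\ref{a:den}, $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent on
functions of $W$. For a signed measure $\sigma$, write
$F_\sigma=\int\phi_u\,d\sigma(u)$. We identify an absolutely continuous measure
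with its density.

\medskip\noindent\emph{Step 1: smoothing.}
Let $q=\lceil d/t\rceil$ and $B=\lceil n^{2/(9qt)}\rceil\ge2$. Divide the
coordinates into $t$ nonempty groups of size at most $q$. For
$a\in\{0,1,\dots\}^t$, consider the grid with mesh $B^{-(a_i+1)}$ in each
coordinate of group $i$. Let $E_a\sigma$ spread the $\sigma$-mass of each cell
uniformly over that cell, and put $E_a=0$ if some $a_i=-1$. With $|a|=\sum_ia_i$,
define
\[
\Delta_a=\sum_{e\in\{0,1\}^t}(-1)^{|e|}E_{a-e},\qquad H=\sum_{|a|<3t}\Delta_a.
\]
There are $\binom{4t-1}{t}\le16^t$ indices with $|a|<3t$. Hence $H$ is a signed
sum of at most $\Gamma=32^t$ operators $E_a$. Each of their grids has at most
$J=B^{4qt}=O(n^{8/9})$ cells.

Let $\delta_u$ be a point mass. Then $F_{E_a\delta_u}$ is a product over the
groups. Its $i$th factor lies in $[0,1]$, and agrees with the corresponding
factor of $\phi_u$ outside a set of measure at most $qB^{-(a_i+1)}$. Thus
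$\|F_{\Delta_a\delta_u}\|_2\le(2\sqrt q)^tB^{-|a|/2}$, and the telescoping series
$\sum_aF_{\Delta_a\delta_u}$ converges absolutely to $\phi_u$ in $L^2(dw)$.
Summing over $|a|\ge3t$ and integrating over $u$ gives
\begin{equation}\label{e:smol}
\|F_{\sigma-H\sigma}\|_2\le CB^{-3t/2}\|\sigma\|_{\rm TV}
\le Cn^{-1/(3q)}\|\sigma\|_{\rm TV}
\end{equation}
for every $\sigma$.

\medskip\noindent\emph{Step 2: sampling and correcting.}
The law of $W$ is a mixture that gives positive weight to the uniform
distribution. Enlarge the probability space by the mixture labels, and condition
on them. With probability tending to one, the sample then contains six disjoint
batches of $m\ge cn$ independent uniform points. For a density $h$, put
$\Pi_jh=m^{-1}\sum h(W_i)\delta_{W_i}$, the sum being over batch $j$. Starting
from $\sigma_0=\mu_g$, define
\[
\mu_j=\Pi_jH\sigma_{j-1},\qquad \sigma_j=H\sigma_{j-1}-\mu_j
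\qquad(j=1,\dots,6).
\]
The measure $\tilde\mu=\sum_j\mu_j$ is carried by the observations, and
\begin{equation}\label{e:tel}
\mu_g-\tilde\mu=\sum_{j=0}^5(\sigma_j-H\sigma_j)+\sigma_6.
\end{equation}

Each cell of each grid expects at least $m/J\ge cn^{1/9}$ points from each batch.
By Chernoff's inequality, with probability tending to one no count exceeds twice
its mean. On this event $\|\Pi_jE_a\sigma\|_{\rm TV}\le2\|\sigma\|_{\rm TV}$ for
all $\sigma$. Therefore $\|\mu_j\|_{\rm TV}\le2\Gamma\|\sigma_{j-1}\|_{\rm TV}$
and $\|\sigma_j\|_{\rm TV}\le3\Gamma\|\sigma_{j-1}\|_{\rm TV}$. It follows that
$\|\tilde\mu\|_{\rm TV}\le(3\Gamma)^6\|g\|_v\le C_0^t\|g\|_v$, with $C_0=96^6$.
By \eqref{e:smol}, the sum in \eqref{e:tel} contributes $O(n^{-1/(3q)})$ to
$\|g-F_{\tilde\mu}\|_2$.

\medskip\noindent\emph{Step 3: the last residual.}
Given the earlier batches, and for any measurable set $I$, the variable
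$\sigma_j(I)$ has mean zero and variance at most
$m^{-1}\int_I(H\sigma_{j-1})^2$. Since
$\|E_a\sigma_j\|_2^2\le J\sum_I\sigma_j(I)^2$, with the sum over cells,
\[
\E\|H\sigma_j\|_2^2\le\Gamma^2(J/m)\,\E\|H\sigma_{j-1}\|_2^2,\qquad
\|H\sigma_0\|_2^2\le\Gamma^2J\|g\|_v^2.
\]
Thus $\E\|H\sigma_5\|_2^2=O(n^{8/9-5/9})$. Taking $I=[0,w]$ in the variance bound
gives $\E\|F_{\sigma_6}\|_2^2\le m^{-1}\E\|H\sigma_5\|_2^2=O(n^{-2/3})$, which
completes the proof.\qed

\section{The critical bound: Proof of Theorem~\ref{t:val}}

\subsection{The cost of a corner}

Fix $u$, let $s=\{j:u_j>0\}$, and suppose $k=|s|\ge2$. Take $0<h\le r$, with
$r\le1-u_j$ for all $j$ and $r\le u_j$ for $j\in s$. Let
$I_u=\{x\in[0,1)^d:\max_j|x_j-u_j|\le r\}$ and $\tau_h(z)=(1-|z|/h)_+$. For
$S\subset s$, define
\[
m_S(u,g)=\int\prod_{j\in S}\tau_h(x_j-u_j)\prod_{j\notin S}\tau_r(x_j-u_j)
\,d\mu_g(x).
\]
This is a smoothed mass of a box around $u$ that is narrow in the coordinates in
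$S$. Each factor vanishes at $x_j=1$, so it is the integral over $[x_j,1)$ of
minus its derivative. By Fubini's theorem, $m_S(u,g)=\int\omega(w)g(w)\,dw$,
where $\omega$ is, up to sign, the product of these derivatives. Hence
\begin{equation}\label{e:test}
|m_S(u,g)-m_S(u,g')|\le C_rh^{-|S|/2}\|g-g'\|,
\end{equation}
with $C_r$ independent of $h$ and $u$.

\begin{lemma}\label{l:cheb}
Let $1\le t\le l<k$ be integers. There is a constant $C$, depending only on $k$,
such that for all $g\in\D$ and all real $\beta$,
\[
|\beta|\,\Ch_t(2k/l-1)\le|\mu_g|(I_u)
+C\max_{|S|\le t}|m_S(u,g)-\beta|+C\max_{|S|>l}|m_S(u,g)|.
\]
\end{lemma}

\begin{proof}
Write $m_S=m_S(u,g)$. For $T\subset s$, let
\[
\nu_T=\int\prod_{j\in T}\tau_h\prod_{j\in s\setminus T}(\tau_r-\tau_h)
\prod_{j\notin s}\tau_r\,d\mu_g,
\]
where the $j$th factor is evaluated at $x_j-u_j$. The integrands are nonnegative,
and their sum is at most the indicator of $I_u$. Thus
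$\sum_T|\nu_T|\le|\mu_g|(I_u)$. Moreover,
\[
m_S=\sum_{T\supset S}\nu_T,\qquad
\nu_T=\sum_{S\supset T}(-1)^{|S\setminus T|}m_S.
\]
Expand $p(z)=\Ch_t(2z/l-1)$ as $\sum_{i\le t}c_i\binom zi$. Then
\[
\sum_Tp(|T|)\nu_T=\sum_{|S|\le t}c_{|S|}m_S
=\beta p(k)+\sum_{|S|\le t}c_{|S|}(m_S-\beta).
\]
On the left, $|p(|T|)|\le1$ when $|T|\le l$, while
$|\nu_T|\le2^k\max_{|S|>l}|m_S|$ when $|T|>l$. The claim follows.
\end{proof}

\subsection{The lower bound}\label{s:low}

We show that any random $g_n\in\Sv_n$ with $\|g_n-g\|^2=o_p(n^{-1/2})$ satisfy
\begin{equation}\label{e:low}
\|g_n\|_v\ge\|g\|_v+\sum_u(K_{k(u)}-1)\,|\mu_g(\{u\})|-o_p(1).
\end{equation}
This implies the lower bound in \eqref{e:val}.

Choose $\epsilon_n\to0$ so slowly that $\|g_n-g\|^2=o_p(\epsilon_nn^{-1/2})$. Fix
a finite set $U$ of atoms of $\mu_g$ with $k(u)\ge2$, and take $r$ small enough
that the cubes $I_u$, $u\in U$, are disjoint. For $u\in U$, let $t$ attain the
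maximum in \eqref{e:K}, and put $l=2t-1$, $h^t=\epsilon_nn^{-1/2}$ and
$\beta=\mu_g(\{u\})$.

For $|S|\le t$, inequality \eqref{e:test} gives
$|m_S(u,g_n)-\beta|\le|\mu_g|(I_u\setminus\{u\})+o_p(1)$. For $|S|\ge2t$, we have
$m_S(u,g_n)=0$ unless some observation is within $h$ of $u$ in every coordinate
in $S$. This event has probability at most $Cnh^{2t}=C\epsilon_n^2\to0$.
Lemma~\ref{l:cheb} now yields
\[
|\mu_{g_n}|(I_u)\ge K_{k(u)}|\mu_g(\{u\})|-C|\mu_g|(I_u\setminus\{u\})-o_p(1),
\]
where $C$ does not depend on $r$.

Let $\Omega$ be the complement of these cubes, a relatively open subset of
$[0,1)^d$. If $\chi$ is smooth with compact support in $\Omega$, then
\[
\int\chi\,d(\mu_{g_n}-\mu_g)
=(-1)^d\int(\partial_1\cdots\partial_d\chi)(g_n-g)\,dw=o_p(1).
\]
The supremum of $\int\chi\,d\mu_g$ over such $\chi$ with $|\chi|\le1$ is
$|\mu_g|(\Omega)$. Hence $|\mu_{g_n}|(\Omega)\ge|\mu_g|(\Omega)-o_p(1)$. Add the
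bounds for $\Omega$ and the cubes, let $r\to0$, and then let $U$ increase to the
set of all atoms with $k(u)\ge2$. This proves \eqref{e:low}.

\subsection{The upper bound}

By its definition, $\lambda^\star$ is subadditive and absolutely homogeneous. By
Lemma~\ref{l:app}, it is continuous with respect to $\|\cdot\|_v$. It is
therefore subadditive over series that converge in that norm, and we may treat
the parts of $\mu_g$ separately.

An atom at the origin is represented exactly. For the singular part on face $s$,
apply Lemma~\ref{l:app} in dimension $|s|$ to the knots $W_{s,i}$. This part
contributes at most $C_0^{|s|}\|\mu_{g,s}^\perp\|_{\rm TV}$.

Suppose next that $\mu_g$ has a bounded density $b$ on face $s$, and let $p_s$ be
the density of $W_{s,1}$ on that face. Following \citet{vdl23} and \citet{mgvr},
take $g_n=n^{-1}\sum_i(b/p_s)(W_{s,i})\phi_{W_{s,i}}$. At each point $g_n$ has
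mean $g$ and variance at most $C/n$, and $\|g_n\|_v\to\|g\|_v$ in probability.
Hence $\lambda^\star(g)\le\|g\|_v$. Continuity extends this to all integrable
densities. Summing the parts proves \eqref{e:val}.

\subsection{Two covariates}

Since $K_2=3$, only the upper bound remains. An atom on a coordinate axis can be
moved to the nearest knot on that axis, with squared error $O_p(n^{-1})$ and no
increase in norm. It suffices to show that $\lambda^\star(\phi_u)\le3$ for
interior $u$, and that $\lambda^\star(g)\le\|g\|_v$ when $\mu_g$ has no atoms.

\medskip\noindent\emph{Interior atoms.}
Let $B=\lceil n^{2/7}\rceil$. Divide the square of side $B^{-1}$ with lower left
corner $u$ into cells of side $B^{-2}$, indexed by $0\le i,j<B$. Let $z_{ij}$ be
the lower left corner of cell $(i,j)$.

The first half of the sample occupies a given cell with probability of order
$nB^{-4}\asymp n^{-1/7}$, and the occupancy indicators are negatively correlated.
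By Chebyshev's inequality, with probability tending to one it occupies at least
$cn^{1/7}$ cells $(i,0)$ and at least $cn^{1/7}$ cells $(0,j)$. The cells $(i,j)$
formed from these indices have total probability at least $cn^{-6/7}$. With
probability tending to one, the second half of the sample occupies one of them.

We thus find observations $X,X',X''$ in cells $(i,0),(0,j),(i,j)$. Now
$\phi_u-\phi_{z_{i0}}-\phi_{z_{0j}}+\phi_{z_{ij}}$ is the indicator of a
rectangle of area at most $B^{-2}$. Moving a knot within its cell changes its
basis function on a set of area at most $2B^{-2}$. Hence
$\|\phi_X+\phi_{X'}-\phi_{X''}-\phi_u\|^2=O(n^{-4/7})$, and
$\lambda^\star(\phi_u)\le3$.

\medskip\noindent\emph{Measures without atoms.}
Split $\mu_g$ into its restriction to the countably many horizontal lines of
positive $|\mu_g|$-mass, and the rest. The variation of the first part has an
atomless first marginal, and that of the second has an atomless second marginal.
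By symmetry, we may suppose that the second marginal of $|\mu_g|$ has no atoms.
Let $\omega_j(x)$ be the largest mass that the $j$th marginal gives to an
interval of length $x$. Then $\omega_j\le\|g\|_v$, and $\omega_2(x)\to0$ as
$x\to0$.

Fix $\epsilon\in(0,1)$, and put $a_1=\epsilon n^{-1/2}$ and
$a_2=\epsilon^{-1}n^{-1/2}$, with $n$ so large that $a_2\le1$. Let $\pi(u)$ be
the observation that minimizes $\max_j|W_{ij}-u_j|/a_j$, and let $\rho(u)$ be the
minimum. We have $\rho(u)\le1/a_1$. For $1\le x\le1/a_1$, the event
$\rho(u)\ge x$ requires an empty rectangle of area at least $xa_1a_2=x/n$. Thus
$\Pr\{\rho(u)\ge x\}\le e^{-cx}$ for all $x\ge1$.

Put $g_n=\int\phi_{\pi(u)}\,d\mu_g(u)\in\Sv_n(\|g\|_v)$ and
$U_i=\{u:i-1\le\rho(u)<i\}$. Then
\[
|g_n(w)-g(w)|\le\sum_{j=1}^2\sum_{i\ge1}
|\mu_g|\{u\in U_i:|u_j-w_j|\le ia_j\}.
\]
As a function of $w$, each summand has supremum at most $\omega_j(2ia_j)$ and
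integral at most $2ia_j|\mu_g|(U_i)$. Consequently
\[
\E\|g_n-g\|_2\le C\sum_{j=1}^2a_j^{1/2}\sum_{i\ge1}
\{ie^{-ci}\omega_j(2ia_j)\}^{1/2},
\]
with constants independent of $\epsilon$. The term $j=1$ is at most
$C\epsilon^{1/2}n^{-1/4}$. The term $j=2$ is $o(n^{-1/4})$, by dominated
convergence. As $\epsilon$ is arbitrary, $\Ap_n(g,\|g\|_v)=o_p(n^{-1/2})$.\qed

\section{Weighted estimators: Proofs of Theorems~\ref{t:thr}, \ref{t:any}
and~\ref{t:cv}}

\subsection{Two-sided bounds on the remainder}

\begin{lemma}\label{l:emp}
For any bounded function $\xi$ of $O$, there are random variables
$Z_n=O_p\{(\log n)^{2d}\}$ such that, for all $h\in\D$,
\[
|(P_n-P_0)\xi h|\le Z_n\bigl(n^{-1/3}\|h\|+n^{-2/3}\|h\|_v\bigr).
\]
\end{lemma}

\begin{proof}
For $\epsilon\le1$, the unit ball of $\D$ has $\epsilon$-bracketing entropy at
most $C\epsilon^{-1}\{\log(e/\epsilon)\}^{2(d-1)}$ in $L^2(dw)$; see \citet{gao}
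and \citet[Proposition 2]{bib}. The products $\xi h$ obey the same bound in
$L^2(P_0)$. For $n^{-1/3}\le x\le2$, their entropy integral is thus at most
$J(x)=Cx^{1/2}(\log n)^{d-1}$. Lemma 3.4.2 of \citet{vw} gives
\[
\E\sup_{\|h\|_v\le1,\ \|h\|\le x}|(P_n-P_0)\xi h|
\le\frac{CJ(x)}{n^{1/2}}\Bigl\{1+\frac{J(x)}{x^2n^{1/2}}\Bigr\}
\le Cn^{-1/3}x(\log n)^{2d-2}.
\]
Divide each supremum by $n^{-1/3}x$, and let $Z_n$ be twice the sum of these
ratios over $x=2^in^{-1/3}\le2$, $i\ge0$. For $\|h\|_v=1$, use the least such
$x\ge\|h\|$. The general case follows by scaling.
\end{proof}

Let $\Lambda_n\ge\|g_0\|_v$ be deterministic, with $\Lambda_n=o(\log n)$. We write
$C_n$ for quantities of the form $Ce^{C\Lambda_n}$. These are $n^{o(1)}$, and they
are constants if $\Lambda_n$ is constant. We write $R_n$ for nonnegative random
variables that are $O_p(n^{-2/3+\epsilon})$ for every $\epsilon>0$. Both may
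change from line to line, and neither depends on the functions or bounds over
which an inequality is asserted.

Let $\kappa=\kappa_n\in(0,1]$ be any deterministic sequence with
$1/\kappa=n^{o(1)}$. Lemma~\ref{l:emp} and the inequality
$xy\le\kappa x^2+y^2/\kappa$ give, for all $\|h\|_v\le C_n$,
\begin{equation}\label{e:dev}
|(P_n-P_0)\xi h|\le\kappa\|h\|^2+R_n,\qquad
\tfrac12\|h\|^2-R_n\le\|h\|_n^2\le2\|h\|^2+R_n.
\end{equation}
The second statement is the first applied to $h^2$, for which
$\|h^2\|\le C_n\|h\|$. The second derivative of $\log(1+e^x)$ lies between
$e^{-|x|}/4$ and $1/4$. Taylor's theorem and \eqref{e:dev}, with $\xi=A-G_0$,
therefore give
\begin{equation}\label{e:loss}
C_n^{-1}\|g-g_0\|^2-R_n\le P_n\{L(g)-L(g_0)\}\le\|g-g_0\|^2+R_n
\qquad(\|g\|_v\le\Lambda_n).
\end{equation}
These inequalities also hold for each $P^0_{n,v}$ and $P^1_{n,v}$.

Put $f=Q_0/G_0=Q_0(1+e^{-g_0})\in\D$. Let $\Er_n(\lambda)$ denote either
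$\hat\psi(\lambda)-\psi_0-P_nD^\star$ or its cross-fitted version.

\begin{lemma}\label{l:rem}
Let $\Sv_n$ be any finite-dimensional, possibly random, subspace of $\D$. The
following hold simultaneously for all $\lambda\le\Lambda_n$.
\begin{enumerate}[label=(\alph*)]
\item $\|g_{n,\lambda}-g_0\|^2\le C_n\Ap_n(g_0,\lambda)+R_n$, and likewise for
each $g_{n,\lambda,v}$.
\item For fixed $\eta>0$ and $K<\infty$, and $\lambda\ge\eta$,
\[
|\Er_n(\lambda)|\le C_n\{\Ap_n(g_0,\lambda-\eta)+\Ap_n(f,K)\}+R_n.
\]
\item Suppose $f=b(g_0+a)\ge0$ for constants $b>0$ and $a$, and the constant
function $-a$ lies in $\Sv_n(\lambda)$. Then
$\Er_n(\lambda)\ge C_n^{-1}\Ap_n(g_0,\lambda)-R_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare the fit with the best approximation to $g_0$ in \eqref{e:loss}.

For the other parts, first consider $\hat\psi$. Write $\hat g=g_{n,\lambda}$,
$\hat G=\expit\hat g$ and $\delta=\|\hat g-g_0\|$. Since $\Sv_n(\lambda)$ is
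convex, optimality gives
\begin{equation}\label{e:kkt}
P_n(A-\hat G)(g-\hat g)\le0\qquad\text{for all }g\in\Sv_n(\lambda).
\end{equation}
Direct calculation, using $1/\hat G-1/G_0=e^{-\hat g}-e^{-g_0}$, shows that
\begin{equation}\label{e:exp}
\Er_n(\lambda)=P_n(A-\hat G)f+P_nf\frac{(G_0-\hat G)^2}{\hat G}
+P_n(AY-G_0Q_0)(e^{-\hat g}-e^{-g_0}).
\end{equation}
Here $\E(AY-G_0Q_0\mid W)=0$, and $e^{-\hat g}-e^{-g_0}$ has variation norm at
most $C_n$ and $L^2(P_0)$-norm at most $C_n\delta$. By \eqref{e:dev}, the third
term is at most $\kappa\delta^2+R_n$ in absolute value, for any $\kappa$ as
above. The second is at most $C_n\delta^2+R_n$ in absolute value.

For (b), let $g^*$ attain $\Ap_n(g_0,\lambda-\eta)$. If $h\in\Sv_n(1)$, then
$g^*\pm\eta h\in\Sv_n(\lambda)$. By \eqref{e:kkt}, \eqref{e:dev} and (a),
\begin{align*}
\eta\,|P_n(A-\hat G)h|&\le P_n(A-G_0)(\hat g-g^*)+P_n(G_0-\hat G)(\hat g-g^*)\\
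&\le C(\delta^2+\|g^*-g_0\|^2)+R_n\le C_n\Ap_n(g_0,\lambda-\eta)+R_n.
\end{align*}
Let $f_n$ attain $\Ap_n(f,K)$. The last display controls $P_n(A-\hat G)f_n$. The
same splitting of $A-\hat G$ gives
$|P_n(A-\hat G)(f-f_n)|\le C(\delta^2+\|f-f_n\|^2)+R_n$. Substitution in
\eqref{e:exp} proves (b).

For (c), the second term of \eqref{e:exp} is nonnegative. The first is $b$ times
\[
P_n(A-\hat G)(\hat g+a)+P_n(A-G_0)(g_0-\hat g)+P_n(G_0-\hat G)(g_0-\hat g).
\]
By \eqref{e:kkt} with $g=-a$, the first of these three terms is nonnegative. The
second is at least $-\kappa\delta^2-R_n$. The third is at least
$e^{-\Lambda_n}\|\hat g-g_0\|_n^2/4$. Taking $\kappa$ to be a small multiple of
$e^{-\Lambda_n}$, we obtain $\Er_n(\lambda)\ge C_n^{-1}\delta^2-R_n$. Finally,
$\delta^2\ge\Ap_n(g_0,\lambda)$.

For the cross-fitted estimator, \eqref{e:dev} with $\xi=AY$ gives
\[
|(P^1_{n,v}-P^0_{n,v})AY(e^{-g_{n,\lambda,v}}-e^{-g_0})|
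\le\kappa\|g_{n,\lambda,v}-g_0\|^2+R_n.
\]
On a fixed bounded function, $V^{-1}\sum_vP^1_{n,v}$ and $V^{-1}\sum_vP^0_{n,v}$
both agree with $P_n$ up to $O(n^{-1})$. Up to these errors, the cross-fitted
remainder is the average of the remainders \eqref{e:exp} of the $V$ training
samples. Apply the preceding arguments to each training sample, and take $\kappa$
small enough that the errors are absorbed.
\end{proof}

\subsection{Proof of Theorem~\ref{t:thr}}

Take $\Lambda_n$ constant. For (i), choose $\eta>0$ with
$\lambda-\eta>\lambda^\star(g_0)$, and put $K=C_0^d\|f\|_v$.
Lemmas~\ref{l:app} and~\ref{l:rem}(b) give $\Er_n(\lambda)=o_p(n^{-1/2})$.

For (ii), we first check that $G_0\in\D$. Suppose $\mu_g$ has a smooth density
with compact support in $(0,1)^d$. Then $\partial_1\cdots\partial_d\expit g$ is a
combination, with bounded coefficients, of products $\prod_i\partial_{S_i}g$ over
partitions $\{S_i\}$ of the coordinates. Each $|\partial_Sg|$ is bounded by the
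$S$-marginal density of $|\mu_g|$, so $\|\expit g\|_v\le C(1+\|g\|_v)^d$. Now
approximate $g_0$ almost everywhere by such functions $g$, with
$\|g\|_v\le\|g_0\|_v$. Weak compactness of bounded sets of measures, together
with right-continuity, gives $G_0\in\D$.

If $\sup|g_0|\le\lambda$, take $Q_0=G_0(g_0+\lambda)\in\D$. Lemma~\ref{l:rem}(c)
applies with $a=\lambda$ and gives $\Er_n(\lambda)\ge c\Ap_n(g_0,\lambda)-R_n$.
Efficiency would imply $\Ap_n(g_0,\lambda)=o_p(n^{-1/2})$, contrary to
$\lambda<\lambda^\star(g_0)$.

If $\sup|g_0|>\lambda$, right-continuity gives a half-open box on which $g_0$ has
one sign and $|g_0|\ge\lambda+c$. Let $Q_0$ be its indicator. For all
$\|g\|_v\le\lambda$, the difference $P_0(AY/\expit g)-\psi_0$ then has a fixed
sign and is bounded away from zero. By Lemma~\ref{l:emp}, both estimators are
inconsistent.\qed

\subsection{Proof of Theorem~\ref{t:any}}

Let $1\le t\le l<d$ and $M<\Ch_t(2d/l-1)$. We claim that
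\begin{equation}\label{e:width}
\Ap_n(\phi_u,M)\text{ is not }o_p(n^{-t/(l+1)}),
\text{ for almost every }u\in U=[1/4,3/4]^d.
\end{equation}
Take $r=1/4$ and $h=(\epsilon/n)^{1/(l+1)}$, where $\epsilon>0$ is fixed and
small. For each $S$, the continuous functions $u\mapsto m_S(u,g)$, $g\in\Sv_n$,
form a linear space of dimension at most $Cn$. Let $\{e_i\}$ be an orthonormal
basis of this space in $L^2(U)$. Minkowski's inequality gives
$\|m_S(\cdot,g)\|_{L^2(U)}\le h^{|S|/2}\|g\|_v$. By the Cauchy--Schwarz
inequality,
\[
\sup_{g\in\Sv_n(M)}m_S(u,g)^2\le M^2h^{|S|}\sum_ie_i(u)^2.
\]
Hence $b_n(u)=\max_{|S|>l}\sup_{g\in\Sv_n(M)}|m_S(u,g)|$ satisfies
$\int_Ub_n^2\,du\le Cnh^{l+1}=C\epsilon$.

Since $m_S(u,\phi_u)=1$, Lemma~\ref{l:cheb} with $\beta=1$ and \eqref{e:test}
give
\[
0<\Ch_t(2d/l-1)-M\le C\{h^{-t}\Ap_n(\phi_u,M)\}^{1/2}+Cb_n(u).
\]
At any $u$ for which $\Ap_n(\phi_u,M)=o_p(n^{-t/(l+1)})$, it follows that
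$\liminf_n\E\,b_n(u)^2\ge c$, with $c$ independent of $u$ and $\epsilon$. The
distribution of $\Sv_n$ does not depend on $u$. By Fatou's lemma and Fubini's
theorem, the set of such $u$ has measure at most $C\epsilon/c$. Letting
$\epsilon\to0$ proves \eqref{e:width}.

When $g_0=Q_0=\phi_u$, we have $f=g_0/\expit(1)\ge0$. Lemma~\ref{l:rem}(c), with
$a=0$ and $\Lambda_n=M$, gives $\Er_n(\lambda_n)\ge c\Ap_n(\phi_u,M)-R_n$ for
every $\lambda_n\le M$.

For (i), take $t$ attaining $K_d$ and $l=2t-1$, so that the exponent in
\eqref{e:width} is $1/2$. For (ii), take $l=\lfloor d/2\rfloor$. Then
$\Ch_t(2d/l-1)\ge\Ch_t(3)\ge3^t>M$, and $\gamma=t/(l+1)<2t/d\le1/2$. Both $R_n$
and $P_nD^\star$ are $o_p(n^{-\gamma})$, so $\hat\psi(\lambda_n)-\psi_0$ is not
$o_p(n^{-\gamma})$. In particular it is not $O_p(n^{-2t/d})$.

The converse follows from Lemma~\ref{l:rem}(b), with
$\eta=\lambda-C_0^t\|g_0\|_v$ and $K=C_0^d\|f\|_v$, and from Lemma~\ref{l:app},
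because $\lceil d/t\rceil\le2d/t$.\qed

\subsection{Proof of Theorem~\ref{t:cv}}

Take $\Lambda_n=\bar\lambda_n+\eta+\|g_0\|_v$. Eventually
$\bar\lambda_n\ge C_0^d\|g_0\|_v$, so Lemmas~\ref{l:app} and~\ref{l:rem}(a) give
$\|g_{n,\bar\lambda_n,v}-g_0\|^2\le R_n$ for each $v$. By \eqref{e:loss} for the
validation samples and the definition of $\lambda_{\rm cv}$,
\[
C_n^{-1}\sum_v\|g_{n,\lambda_{\rm cv},v}-g_0\|^2
\le\sum_vP^1_{n,v}\{L(g_{n,\bar\lambda_n,v})-L(g_0)\}+R_n\le R_n.
\]
Since $g_{n,\lambda_{\rm cv},1}\in\Sv_n(\lambda_{\rm cv})$, we obtain
$\Ap_n(g_0,\lambda_{\rm cv})\le R_n$. Parts (a) and (b) of Lemma~\ref{l:rem},
with $K=C_0^d\|f\|_v$, give the rate and both expansions. The lower bound on
$\lambda_{\rm cv}$ is \eqref{e:low} applied to $g_{n,\lambda_{\rm cv},1}$.\qed

\end{document}
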